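\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sign}{sign}

\title{Beyond Power-Law Walls:\\ The Exact Spike Boundary of Adam on Confident Cross-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam's loss spikes are observed on the larger-$\beta_2$ side of a nearly linear boundary in the $(\beta_1,\beta_2)$ plane. The existing account of this boundary rests on a formula fitted to one-dimensional power laws. We determine the boundary for cross-entropy itself, in any dimension, in the limit of confident predictions on a bounded core--wall basin. It is the curve $\beta_2=\beta_1^2$. For $\beta_2>\beta_1^2$, macroscopic spikes occur and recur for as long as the run remains in the basin. For $\beta_2<\beta_1^2$, a bounded run has none for an exponentially long time, because it cannot remain at low loss. These statements concern Adam with an arbitrarily small random perturbation after its large steps. For $\beta_2$ near one we determine the spike cycle, including its period and, in one dimension, its height. The first cycle is also proved for unperturbed Adam from a random start.
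\end{abstract}

\section{Introduction}

Training with Adam \citep{kingma} often alternates between long stretches of very small loss and sudden jumps by many orders of magnitude. \citet{tang} mapped these spikes over the $(\beta_1,\beta_2)$ plane for six networks trained with cross-entropy. Spikes appeared on the larger-$\beta_2$ side of a boundary close to a line $1-\beta_2=C(1-\beta_1)$. The same study found that the loss before a spike has a narrow quadratic core inside a steep wall, and traced this shape to the exponential sum in confident cross-entropy.

The link between the two findings is so far empirical. On the loss $|x|^n$, a local stability calculation gives the curve $\beta_2=\beta_1^{2(n-2)/n}$ \citep{baidegenerate,tang}. Adam \emph{converges} on its larger-$\beta_2$ side, which is opposite to the ordering in networks. Tang et al.\ set this ``right boundary'' aside because a quadratic core cuts off the convergence. They match their data to a second, ``left'' boundary, whose coefficient is fitted numerically. To our knowledge, no spike boundary has been proved for a cross-entropy loss.

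We analyze cross-entropy directly, with logits of size $M\to\infty$. \textbf{The boundary for macroscopic spikes is then exactly}
\begin{equation}\label{eq:boundary}
\beta_2=\beta_1^2,\qquad\text{that is,}\qquad 1-\beta_2=(1+\beta_1)(1-\beta_1),
\end{equation}
\textbf{and the spiky phase lies at larger $\beta_2$.} This curve is the $n\to\infty$ limit of the right boundary. The core preserves that boundary and reverses the meaning of its two sides. On one side Adam can descend the wall, so it reaches very small losses and is then thrown back up. On the other side it never establishes the low baseline from which a spike could rise. In this limit, the condition $\beta_1<\sqrt{\beta_2}$ assumed in standard convergence theory is the condition for spikes.

The theory has a specific scope. It is asymptotic in $M$ at fixed learning rate, and it assumes a bounded basin and no weight decay. Beyond the first cycle, we use a small random perturbation to avoid exceptional orbits. The perturbation is off during quiet intervals, so it cannot start a spike. In the spiky phase, we follow the run until a spike ejects it from the basin, and we give a geometric condition that prevents ejection.

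Our contributions are as follows. First, a volume identity shows that for $\beta_2<\beta_1^2$, long runs of small steps are exponentially unlikely on \emph{every} smooth loss. Second, we prove that \eqref{eq:boundary} is sharp for confident cross-entropy in every dimension. Third, we identify a wall-climbing mechanism that makes spikes macroscopic, and derive from it their period and height.

\section{Core--wall basins and Adam dynamics}

Let $q_{ij}\in C^2(\mathbb R^d)$ be the margin of sample $i$ against an incorrect class $j$. With logit scale $M$, the cross-entropy is
\begin{equation}
L(\theta)=\frac1N\sum_{i=1}^N\log\Bigl(1+\sum_{j}e^{-Mq_{ij}(\theta)}\Bigr).
\end{equation}
We write $a=(i,j)$, $f_a=-q_{ij}$ and $f=\max_af_a$. Where $f\le0$, the loss is comparable to $e^{Mf}$. Unmarked norms are Euclidean.

\begin{definition}[Core--wall basin]\label{def:basin}
Let $h\le0$. A \emph{core--wall basin} is a bounded connected component $\Omega$ of $\{f<h\}$, with a point $\theta_*\in\Omega$ and a constant $\mu>0$, such that the following hold on $\overline\Omega$ with $f_*=f(\theta_*)$.
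\begin{enumerate}
\item[(B1)] $f(\theta)\ge f_*+\mu\|\theta-\theta_*\|$.
\item[(B2)] $\langle\nabla f_a(\theta),\theta-\theta_*\rangle\ge f_a(\theta)-f_*-\frac\mu2\|\theta-\theta_*\|$ for every $a$.
\item[(B3)] No $\partial_kf_a$ vanishes, and the points at which two of the $f_a$ attain the maximum form a null set.
\end{enumerate}
Let $Z$ be the union of these tie points and $\partial\Omega$, and put $L_*=e^{Mf_*}$.
\end{definition}

By (B3), the level sets of $f$ in $\overline\Omega$ are null, and $Z$ is a compact null set containing $\theta_*$.

The main example has affine margins and $h=0$. This is the linearized slice of \citet{tang}, extended to $d$ directions. Condition (B2) is then automatic, and (B1) says that the maximum-margin linear program has a unique solution. Hence almost every affine dataset whose set of correct classifiers is bounded and nonempty gives a basin. For nonlinear margins, (B1) and (B2) hold near any point with $f_*<0$ at which $0$ is interior to the convex hull of the gradients of the maximal $f_a$. If the $\nabla f_a$ there are distinct and have no zero entries, every $h$ slightly above $f_*$ gives a basin.

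\begin{lemma}[Wall and core estimates]\label{lem:wall}
For large $M$, the following hold on $\Omega$, with constants depending only on the basin.
\begin{enumerate}
\item[(i)] $L\asymp e^{Mf}$, $\|\nabla L\|\le CML$ and $\|\nabla^2L\|\le CM^2L$.
\item[(ii)] At distance at least $\varepsilon$ from $Z$, and for $M\ge M(\varepsilon)$, each $\partial_kL$ has the sign of $\partial_kf$ and $|\partial_kL|\asymp ML$.
\item[(iii)] If $\|\theta-\theta_*\|\ge C/M$, then $\langle\nabla L,\theta-\theta_*\rangle\ge cML\|\theta-\theta_*\|$.
\item[(iv)] There is a point $\bar\theta\in\Omega$ such that $\|\nabla L\|\ge cML\|\theta-\bar\theta\|$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:wall} gives the proof. The core has width of order $1/M$, so large $M$ is the regime in which an update can cross it.

As in the theoretical parts of \citet{baidegenerate} and \citet{tang}, we omit bias correction and the numerical stabilizer. With $\beta_1,\beta_2\in(0,1)$ and $g_t=\nabla L(\theta_{t-1})$, Adam is
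\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad
u_t=\frac{m_t}{\sqrt{v_t}},\quad
\theta_t=\theta_{t-1}-\eta u_t.
\]
Set
\begin{equation}
\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
\kappa=\frac{1-\beta_1}{\sqrt{1-\beta_2}},\qquad
r=\frac12\log\frac1{\beta_2},\qquad
R=\frac{\eta\kappa}{1-\rho}\quad(\text{for }\rho<1).
\end{equation}
In each coordinate define $\phi_t\in(-\pi/2,\pi/2)$ by $\tan\phi_t=\sqrt{1-\beta_2}\,g_t/\sqrt{\beta_2v_{t-1}}$. The update becomes
\begin{equation}\label{eq:angle}
u_t=\rho\cos\phi_t\,u_{t-1}+\kappa\sin\phi_t,\qquad
\sqrt{v_t}=\frac{e^{-r}\sqrt{v_{t-1}}}{\cos\phi_t}.
\end{equation}
A negligible gradient multiplies $u$ by $\rho$. A gradient that dominates the second moment resets $u$ to $\pm\kappa$.

\begin{definition}[Perturbed Adam]\label{def:adam}
Fix $\tau,\sigma\in(0,1]$. Step $t$ first computes $(\theta_t^\circ,u_t^\circ,v_t^\circ)$ by the exact update. The step is \emph{quiet} if $\|u_t^\circ\|_\infty\le\tau$, and its result is then kept. Otherwise it is \emph{large}, and an independent uniform vector in $[-\sigma,\sigma]^{3d}$ is added to $(\theta_t^\circ/\eta,u_t^\circ,\log v_t^\circ)$. In both cases $m_t=u_t\sqrt{v_t}$. The run starts from $\theta_0^\circ\in\Omega$, $u_0^\circ=0$ and $v_0^\circ=(1,\dots,1)$. Time $0$ is perturbed and counted as a large step.
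\end{definition}

Throughout, we fix the basin, $\theta_0^\circ$, $\eta$, $\beta_1$ and $\beta_2$. We then take any sufficiently small $\tau$, then any sufficiently small $\sigma$, and finally let $M\to\infty$. For $\rho<1$ each step moves a coordinate by at most $2R$, and we assume that no other component of $\{f<h\}$ is this close to $\Omega$. For affine margins this is no restriction. We write $L_t=L(\theta_t)$ and $T_\Omega=\min\{t:\theta_t\notin\Omega\}$. Given $K$, we put $\bar T=\min(T_\Omega,\lceil KM\rceil)$.

\begin{definition}[Macroscopic spike]
For $c>0$, a time $t\ge cM$ is a \emph{$c$-spike} if $\theta_s\in\Omega$ and $L_t\ge e^{cM}L_s$ for all $s$ with $t-cM\le s<t$.
\end{definition}

A spike must therefore rise far above a long baseline. Short-period oscillations do not count, whatever their amplitude.

\section{The stability phase boundary}

In the variables $(\theta/\eta,u,\log v)$, one exact step has Jacobian determinant $\prod_k\rho\cos^3\phi_{t,k}$. The Hessian does not appear. Quiet steps have small angles, so they expand volume when $\rho>1$. Put $\omega=-\frac12\log\bigl(1-(1+\rho)^2\tau^2/\kappa^2\bigr)=O(\tau^2)$.

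\begin{lemma}[Volume bound for every loss]\label{lem:volume}
Let $L$ be any $C^2$ function. Condition on the run up to a large step $s$, before its perturbation, and suppose $\|u_s^\circ\|_\infty\le U$. For every $n\ge1$ and Borel set $E\subset\mathbb R^d$,
\begin{equation}\label{eq:volume}
\mathbb P\bigl(\text{steps }s+1,\dots,s+n\text{ are quiet},\ \theta_{s+n}/\eta\in E\bigr)
\le C(1+U)^{4d}n^d(\rho e^{-3\omega})^{-dn}\operatorname{vol}(E).
\end{equation}
If $\beta_2<\beta_1^2$, the next $n$ steps are all quiet with probability at most $C(1+U)^{4d}n^{2d}\rho^{-dn/2}$. The constant depends only on $d,\beta_1,\beta_2,\tau$ and $\sigma$.
\end{lemma}

Appendix~\ref{app:volume} contains the proof. For confident cross-entropy, this obstruction is sharp.

\begin{theorem}[Phase boundary for confident cross-entropy]\label{thm:boundary}
Run perturbed Adam on a core--wall basin in any dimension.
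\begin{enumerate}
\item[(a)] Let $\beta_2<\beta_1^2$, and let $B\supset\Omega$ be any ball. There are $C,c_1>0$ such that for all large $M$ and all $t,n$,
\[
\mathbb P\bigl(\theta_0,\dots,\theta_t\in B\ \text{ and }\ \theta_t,\dots,\theta_{t+n}\in\Omega\bigr)\le Ce^{-c_1n}.
\]
Hence, for every $c>0$, with probability tending to one there is no $c$-spike in the first $e^{cc_1M/2}$ steps before the run leaves $B$.
\item[(b)] Let $\beta_2>\beta_1^2$ and $P=3|f_*|/r$. For every $K\ge P$ and $\alpha>0$ there is $c>0$ such that, for all large $M$, the following hold with probability at least $1-\alpha$. A $c$-spike occurs by time $PM$. Every interval of length $PM$ in $[0,\bar T]$ contains a $c$-spike. All but at most $1/c$ of the steps up to $\bar T$ are quiet.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The level $\ell=(2M)^{-1}\log v$ records the largest recent value of $f$. Below this level the iterate moves freely. Above it, the gradient resets $u$ and raises the level.

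For $\rho>1$, free motion accelerates, so the level keeps rising until the run leaves $\Omega$. Lemma~\ref{lem:volume} shows that the run cannot avoid this by moving slowly. For $\rho<1$, free motion stops, and only boundedly many steps are large. During quiet steps the level falls by about $r/M$ per step. It cannot fall below $f_*$, because the core would then be too unstable even for the contracted volume in \eqref{eq:volume}. The few large steps must restore all the lost level, so one of them is a macroscopic jump. Appendix~\ref{app:boundary} gives the full proof.
\end{proof}

\textbf{In this limit the non-spiky phase is not a convergent phase.} By part (a), the longest stay in the basin during $T$ steps of a bounded run has length $O(\log T)$ with high probability. The critical curve itself is not covered.

\section{The spike cycle and its wall-climbing mechanism}

When $\beta_2$ is close to one, the loss curve between spikes is determined to leading order.

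\begin{theorem}[Spike cycle]\label{thm:cycle}
There is $r_0>0$, depending only on the basin, with the following property. Let $\beta_2>\beta_1^2$ and $r\le r_0$. For all $K,\alpha,\zeta>0$ there is $C$ such that, for large $M$ and with probability at least $1-\alpha$, the interval $[0,\bar T]$ splits into alternating bursts of at most $C$ steps and quiet intervals, as follows.
\begin{enumerate}
\item[(i)] Let a quiet interval start at $s$. Let $L^{\rm pk}$ be the largest loss in the preceding burst, with $L^{\rm pk}=1$ for the burst at time $0$. Throughout the interval,
\begin{equation}\label{eq:saw}
\log L_t=\min\bigl\{\log L_s,\ \log L^{\rm pk}-r(t-s)\bigr\}\pm\zeta M.
\end{equation}
If the interval is completed, its length is
\begin{equation}\label{eq:period}
\frac{2\log(L^{\rm pk}/L_*)}{\log(1/\beta_2)}\pm\zeta M.
\end{equation}
\item[(ii)] Every later completed burst contains a $(1/C)$-spike. It either leaves $\Omega$ or satisfies $\log(L^{\rm pk}/L_*)\ge\mu RM/3$. The run can leave $\Omega$ only during a burst.
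\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A quiet interval is a heavy-ball iteration whose step size grows like $e^{rt}$. A Lyapunov function keeps it stable all the way down to the core. After the core becomes unstable, a dominant gradient sends the iterate a distance $R$ per coordinate, however small the loss is. If the opposite wall is nearer than this, the iterate lands higher than before and is sent off again. The climb continues until the sublevel set is wide enough to contain a whole flight. Appendix~\ref{app:cycle} gives the details.
\end{proof}

\begin{corollary}[First cycle of unperturbed Adam]\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:cycle}, perturb only the initial state. There is $c>0$ such that, with probability tending to one, the first $c$-spike occurs at time $(2+o(1))\log(1/L_*)/\log(1/\beta_2)$.
\end{corollary}

Call $h'\in(f_*,h)$ a \emph{barrier} if $\langle\nabla f_{a'}(\theta),\sign\nabla f_a(\theta)\rangle>0$ whenever $\theta\in\Omega$ and $f_a(\theta)=f_{a'}(\theta)=f(\theta)=h'$. For $d=1$, every level is a barrier by (B1) and (B2). In any dimension, barriers exist for $f_a=\langle z_a,\theta\rangle-1$ when the $z_a$ form a sufficiently fine generic net of the unit sphere, because tied slopes are then close to each other.

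\begin{corollary}[Recurrence and spike height]\label{cor:height}
Under the hypotheses of Theorem~\ref{thm:cycle}, the following hold for every $K$, up to time $KM$, with probability tending to one.
\begin{enumerate}
\item[(a)] If there is a barrier and $\eta$ is small enough, the run never leaves $\Omega$, so the cycle repeats throughout.
\item[(b)] If $R$ exceeds the $\ell_\infty$-diameter of $\Omega$ and $K\ge P$, the first spiking burst leaves $\Omega$. For $h=0$, the loss rises from $L_*e^{o(M)}$ to at least $(\log2)/N$ within that burst.
\item[(c)] Let $d=1$ and let the margins be affine, with largest ratio $A$ between absolute slopes. Suppose $(1+A)(1-\rho)<1$ and $R<|\Omega|$. Define $H$ by $|\{f\le f_*+H\}|=R$. Then the run stays in $\Omega$, and every completed spiking burst has $\log(L^{\rm pk}/L_*)=M(H+O(\sigma))$.
\end{enumerate}
\end{corollary}

For two walls with slopes $a_+$ and $-a_-$, part (c) gives, to leading order as $M\to\infty$ and then $\sigma\to0$,
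\begin{equation}
\log\frac{L^{\rm pk}}{L_*}=\frac{a_+a_-}{a_++a_-}\,
\frac{M\eta(1-\beta_1)}{\sqrt{1-\beta_2}\,\bigl(1-\beta_1/\sqrt{\beta_2}\bigr)}.
\end{equation}
The period then follows from \eqref{eq:period}. When $1-\beta_2\ll1-\beta_1$, it is proportional to $(1-\beta_2)^{-3/2}$ and nearly independent of $\beta_1$. Approaching the boundary increases $R$ until the spikes leave the basin.

\textbf{During the descent in \eqref{eq:saw}, the smallest logit margin grows by $r$ per step on average, whatever the values of $\eta$ and $\beta_1$.} In this model, that answers the part of the third open question of \citet{tang} which concerns margins. Their measurements allow a check. At $(\beta_1,\beta_2)=(0.9,0.999)$, their modular-division loss falls from $6.8\times10^{-6}$ at step $28{,}600$ to $8.9\times10^{-8}$ at step $37{,}210$. This is a logarithmic rate of $5.04\times10^{-4}$, against $r=5.00\times10^{-4}$.

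The boundary agrees with their data in ordering and approximate slope, but less well in position. At $\beta_1=0.9$ and $0.99$, equation \eqref{eq:boundary} gives $1-\beta_2=0.19$ and $0.020$. Their modular-division fit gives $0.27$ and $0.032$. Those runs have finite margins and weight decay, so both comparisons lie outside our hypotheses.

\section{Conclusion and outlook}

On a confident core--wall basin, macroscopic spikes have the exact boundary $\beta_2=\beta_1^2$, independent of the data and the dimension. Volume expansion prevents a low baseline on one side. On the other side, the decay of the second moment sets the descent rate, the core ends the descent, and the flight length $R$ sets the scale of the rebound. Three questions remain open.
\begin{enumerate}
\item Does the same boundary hold for unbounded basins confined by weight decay, and how far does finite $M$ shift it?
\item For which datasets does Adam return to the basin after a spike ejects it?
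\item For which parameters does unperturbed Adam repeat the cycle, rather than lock onto a short periodic orbit during a burst?
\end{enumerate}

\section{Related work}

\paragraph{Phase diagrams of Adam.}
The core--wall picture, its exponential-sum explanation and the empirical boundary are due to \citet{tang}. \citet{ma} observed oscillating, spiking and divergent regimes. \citet{baidegenerate} proved the local stability condition on even powers, where the second moment decays freely, and Tang et al.\ treated real exponents. Both results are one-dimensional and local. The condition $\beta_1<\sqrt{\beta_2}$ is standard in convergence theory, where it bounds the update \citep{reddi,zhang}. What is new here is its role as a sharp boundary for spikes.

\paragraph{Edge of Stability.}
\citet{cohen} identified the stability threshold of the preconditioned Hessian, and \citet{baiadaptive} connected spikes to a lagging second moment. \citet{fong} prove restoring behavior near the threshold on rank-one and diagonal quadratics for $\beta_2>\beta_1^2$, and on general objectives without momentum. They also construct subcritical four-cycles with $\beta_2\le\beta_1^2$. Their results concern curvature ratios and do not give the size or period of loss excursions. Exact cycles, found earlier by \citet{bock}, are the reason we do not make claims about every orbit.

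\paragraph{Adam on cross-entropy.}
For homogeneous networks, \citet{gronich} obtain loss decay at half the decay rate of the second moment under suitable learning-rate schedules. The slope in \eqref{eq:saw} is the analogue of their rate, which we prove for the discrete iteration between spikes. \citet{thilak} reported cyclic spikes, and \citet{liu} attribute such spikes without regularization to rounding in the softmax. Liu et al.\ also compute the large sign-like step that follows a sudden gradient, an effect discussed earlier by \citet{shazeer} and \citet{molybog}. Corollary~\ref{cor:exact} shows that a bounded basin produces macroscopic spikes in exact arithmetic.

\paragraph{Proof techniques.}
Removing exceptional orbits by small random perturbations is classical \citep{kifer}. The Lyapunov function in Lemma~\ref{lem:slide} has the shifted-velocity form familiar from momentum methods \citep{wilson}.

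\appendix
\section{Proofs}

Constants never depend on $M$, and $o(1)$ refers to $M\to\infty$. We take $\tau$ so small that $(1+\rho)\tau\le\kappa/2$ and $\omega\le r/2$, and also $6\omega\le\log\rho$ if $\rho>1$. We take
\[
\sigma\le\min\Bigl\{r,\ \frac{|1-\rho|\,\tau}{2(1+\rho)}\Bigr\}.
\]
Further smallness conditions appear where they are used. For $\rho<1$, equation \eqref{eq:angle} gives $\|u_t\|_\infty,\|u_t^\circ\|_\infty\le U_0:=2\kappa/(1-\rho)$ at all times.

\subsection{Proof of Lemma~\ref{lem:wall}}\label{app:wall}

\begin{proof}
We have $\nabla L=M\sum_a\pi_a\nabla f_a$, where $N\pi_{ij}$ is the softmax probability of class $j$ on sample $i$. Since $f\le0$ on $\Omega$, we have $\pi_a\asymp e^{Mf_a}$ and $L\asymp e^{Mf}\asymp\sum_a\pi_a$. Moreover,
\[
\nabla^2L=\frac{M^2}{N}\sum_i\Sigma_i+M\sum_a\pi_a\nabla^2f_a .
\]
Here $\Sigma_i$ is the softmax covariance of the vector that equals $\nabla f_{ij}$ on class $j$ and $0$ on the correct class. This proves (i). Away from $Z$, one $\pi_a$ dominates the others exponentially, and (B3) gives (ii).

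By (B1) and (B2),
\[
\langle\nabla f_a,\theta-\theta_*\rangle\ge\tfrac\mu2\|\theta-\theta_*\|-(f-f_a).
\]
Because $xe^{-Mx}\le1/M$, we have $\sum_a\pi_a(f-f_a)\le CL/M$. Summing with weights $M\pi_a$ proves (iii).

Consider the ball of radius $C/M$ from (iii). The correct class has probability bounded below, so $\Sigma_i\succeq c\sum_j\pi_{ij}\nabla f_{ij}\nabla f_{ij}^\top$. Each $a$ that is maximal at $\theta_*$ has $\pi_a\asymp L_*$ on the ball. The corresponding gradients at $\theta_*$ span $\mathbb R^d$, since an orthogonal direction would violate (B1). Hence $\nabla^2L\succeq cM^2L_*I$ and $L\asymp L_*$ on the ball. By (iii), the gradient points outward on its boundary, so $L$ has an interior minimizer $\bar\theta$. Strong convexity proves (iv) on the ball. Outside the ball, (iv) follows from (iii) and the boundedness of $\Omega$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

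\begin{proof}
The exact update is injective. From its output one recovers the old $\theta$, then the gradient, and then the old moments. In the variables $(\theta,m,v)$ it is a composition of two triangular maps, with determinant $(\beta_1\beta_2)^d$. In each coordinate, $dm\,dv=v^{3/2}\,du\,d\log v$. By \eqref{eq:angle}, the determinant in $(\theta/\eta,u,\log v)$ is therefore
\[
\prod_k\beta_1\beta_2\Bigl(\frac{v_{t-1,k}}{v_{t,k}}\Bigr)^{3/2}=\prod_k\rho\cos^3\phi_{t,k}.
\]

If steps $t-1$ and $t$ are both quiet, then $\kappa|\sin\phi_{t,k}|\le(1+\rho)\tau$, so
\begin{equation}\label{eq:cos}
\cos\phi_{t,k}\ge e^{-\omega}.
\end{equation}
If step $s+1$ is quiet, then $\tau\le\kappa/2$ implies that either $|\sin\phi_{s+1,k}|\le3/4$ or $\rho|u_{s,k}|\cos\phi_{s+1,k}\ge\kappa/4$. In both cases $\cos\phi_{s+1,k}\ge c/(1+U)$.

Let $\mathcal A$ be the set of perturbed states at time $s$ that lead to the event in \eqref{eq:volume}. On $\mathcal A$, the $n$-step map has determinant at least $c(1+U)^{-3d}(\rho e^{-3\omega})^{dn}$. Its image lies in the product of $E$, the cube $[-\tau,\tau]^d$, and a cube of side $Cn(1+U)$ for $\log v$. The change-of-variables formula bounds $\operatorname{vol}(\mathcal A)$. The perturbed state has density at most $(2\sigma)^{-3d}$, which proves \eqref{eq:volume}.

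For the last claim, take $E$ to be the cube of side $2(\sigma+n\tau)$ centered at $\theta_s^\circ/\eta$, and use $\rho e^{-3\omega}\ge\sqrt\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

Define the \emph{levels} $\ell_{t,k}=(2M)^{-1}\log v_{t,k}$, with minimum $\ell_t^-$ and maximum $\ell_t^+$ over $k$. The recursion for $v$ and the bound $\sigma\le r$ give
\begin{equation}\label{eq:level}
\ell_{t,k}=\max\bigl\{\ell_{t-1,k},\,M^{-1}\log|g_{t,k}|\bigr\}+O(1/M),
\qquad
\ell_{t,k}\ge\ell_{t-1,k}-\frac{3r}{2M}.
\end{equation}
By \eqref{eq:cos}, a quiet step that follows a quiet step lowers every level by at least $r/(2M)$. A quiet step that follows a large step of bounded speed changes the levels by $O(1/M)$. Up to time $T_\Omega$ we have $\|g_t\|\le CM$. Since $e^\sigma\beta_2<1$, this gives $\ell_t^+\le o(1)$.

For a large step $s$, define the \emph{free path}
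\[
y_j=\theta_s-\eta u_s(\rho+\dots+\rho^j).
\]
Here $0\le j\le\infty$ if $\rho<1$. If $\rho>1$ we use only $y_0=\theta_s$. Call step $s$ \emph{$\varepsilon$-good} if each $y_j$ is farther than $\varepsilon$ from $Z$, and each $y_j\in\Omega$ satisfies $|f(y_j)-\ell_s^-|>\varepsilon$.

\begin{lemma}[Flights]\label{lem:flight}
Conditionally on the run before its perturbation, a large step fails to be $\varepsilon$-good with probability at most $\psi(\varepsilon)$. The function $\psi$ does not depend on $M$, and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $s$ be $\varepsilon$-good, with $\theta_s\in\Omega$ and $\|u_s^\circ\|_\infty\le U$. If $\rho>1$, assume $s\ge1$. For large $M$, step $s$ is followed by one of four outcomes.
\begin{itemize}
\item \emph{Coast.} Step $s+1$ is large, its angles are $o(1)$, and $u_{s+1}^\circ=\rho u_s+o(1)$.
\item \emph{Kick.} The next large step $t$ has $t-s\le J(\varepsilon)$. The kick point $\theta_{t-1}$ lies in $\Omega$, at distance at least $\varepsilon/2$ from $Z$, and $\ell_t^-=f(\theta_{t-1})+o(1)\ge\ell_s^-+\varepsilon/2$.
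\item \emph{Rest.} All $y_j$ lie in $\Omega$ with $f(y_j)<\ell_s^--\varepsilon$. The next $\lfloor\varepsilon M/(4r)\rfloor$ steps are quiet and have exponentially small angles.
\item \emph{Exit.} The run leaves $\Omega$ by quiet steps within $J(\varepsilon)$ steps.
\end{itemize}
During the outcome, and before any further large step, $\theta_{s+j}=y_j+o(1)$. If $\rho>1$, the outcome is a coast or a kick with $t=s+1$. While speeds are at most $U$, fewer than $J_0=J_0(\rho,\tau,U)$ coasts can occur in a row.
\end{lemma}

\begin{proof}
Condition also on $u_s$ and $v_s$. The point $\theta_s$ still has bounded density. It suffices to show that the volume of its bad values tends to zero, uniformly in $(u_s,\ell_s^-)$. Let $S$ be the set of sums $\rho+\dots+\rho^j$ in use. It is countable and compact. We may restrict $(u_s,\ell_s^-)$ to a compact set, because $u_s$ is bounded or irrelevant and $f$ is bounded on $\Omega$. Along any sequence $(u_s,\ell_s^-,\varepsilon)\to(u,\ell,0)$, the bad sets are uniformly bounded, and their upper limit is contained in
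\[
\bigl(Z\cup\{\theta\in\overline\Omega:f(\theta)=\ell\}\bigr)+\eta uS .
\]
This is a countable union of null sets. The reverse Fatou lemma proves the first claim.

Let $\rho<1$. Let $j_*$ be the first $j$ with $y_j\notin\Omega$ or $f(y_j)>\ell_s^-$. If there is such a $j$, goodness makes $j_*$ finite. It also forces $\|y_{j_*}-y_{j_*-1}\|\ge c\varepsilon$ when $j_*\ge1$, so $j_*$ is bounded in terms of $\varepsilon$.

For $j<j_*$ and $j\le\varepsilon M/(4r)$, Lemma~\ref{lem:wall}(i) gives inductively $\|\phi_{s+j+1}\|_\infty\le e^{-\varepsilon M/2}$ and $\theta^\circ_{s+j+1}=y_{j+1}+o(1)$, provided that no large step has intervened. If the first of these steps is large, it is a coast. If it is quiet, so are the others, because $\rho\tau+o(1)<\tau$. We then have a rest if $j_*$ does not exist, and an exit if $y_{j_*}\notin\Omega$. In the remaining case, Lemma~\ref{lem:wall}(ii) applies at $\theta_{s+j_*}$. In a coordinate of lowest level, $|\tan\phi|\to\infty$, so $|u^\circ|=\kappa+o(1)>\tau$. Equation \eqref{eq:level} gives the stated value of $\ell_t^-$. Finally, a coast satisfies
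\[
\|u_{s+1}\|_\infty\le\rho\|u_s\|_\infty+(1-\rho)\tau/2+o(1),
\]
so repeated coasts bring the speed below $\tau$.

Let $\rho>1$. If $f(\theta_s)>\ell_s^-+\varepsilon$, the next step is a kick, as above. Otherwise $u_{s+1}^\circ=\rho u_s+o(1)$, and
\[
\|u_{s+1}^\circ\|_\infty\ge\rho(\|u_s^\circ\|_\infty-\sigma)-o(1)\ge\|u_s^\circ\|_\infty+(\rho-1)\tau/3 .
\]
This is a coast, and repeated coasts raise the speed above $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(a)]
On the event in question, all speeds up to time $t+n$ are at most $U=\operatorname{diam}(B)/\eta+1$. Stop the run when a computed speed exceeds $U$. By Lemma~\ref{lem:volume}, the gap from a large step to the next has a uniform conditional exponential tail. Summing over the last large step $s\le t$, the probability that $(t,t+n/2]$ contains no large step is at most
\[
\sum_{s\le t}Ce^{-c(t-s+n/2)}\le C'e^{-cn/2}.
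\]

Fix $\varepsilon$ with $\psi(\varepsilon)\le1/2$. Inside $\Omega$, a good large step is immediately followed by another large step. In a sequence of such steps, each kick raises $\ell^-$ by at least $\varepsilon/2$ and leaves it in $[f_*-o(1),o(1)]$. Between kicks there are fewer than $J_0$ coasts, which lower $\ell^-$ by $O(1/M)$. There is therefore a constant $J_1$ such that $J_1$ consecutive good large steps force an exit from $\Omega$. Each block of $J_1$ large steps is entirely good with conditional probability at least $2^{-J_1}$. Hence the run makes $k$ large steps after time $t$ without leaving $\Omega$ with probability at most $Ce^{-ck}$.

The exponential tails and Markov's inequality show that the first $k$ gaps between these large steps total at least $n/2$ with probability at most $C^ke^{-cn}$. Take $k$ to be a small multiple of $n$ and add the three bounds. This proves the displayed estimate. The statement about spikes follows from a union bound over $t$.
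\end{proof}

From now on $\rho<1$, and $K$ is fixed.

\begin{lemma}[Few large steps]\label{lem:few}
The expected number of large steps up to $\bar T$ is bounded as $M\to\infty$. For every $\alpha>0$ there are $n_0$ and $\varepsilon$ such that, for large $M$ and with probability at least $1-\alpha/2$, there are at most $n_0$ such steps and all are $\varepsilon$-good.
\end{lemma}

\begin{proof}
Choose $\varepsilon_0$ with $\psi(\varepsilon_0)\le1/(2J_0)$. By \eqref{eq:level}, the quantity $\ell_t^-+2rt/M$ is nondecreasing. Up to $\bar T$ it stays in $[-1,2rK+1]$. Each kick or rest that follows an $\varepsilon_0$-good step raises it by at least $\varepsilon_0/5$. The number of these outcomes is thus bounded by a constant $C$.

Let $\mathcal N$ count the large steps, and let $\mathcal N_{\rm bad}$ count those that are not $\varepsilon_0$-good. The bound on consecutive coasts gives $\mathcal N\le J_0(\mathcal N_{\rm bad}+C+2)$. Whether step $s$ is large and $s\le\bar T$ is known before its perturbation, so $\mathbb E\mathcal N_{\rm bad}\le\psi(\varepsilon_0)\mathbb E\mathcal N$. Hence $\mathbb E\mathcal N\le2J_0(C+2)$. Choose $n_0$ by Markov's inequality, and choose $\varepsilon$ with $\psi(\varepsilon)\cdot2J_0(C+2)\le\alpha/4$.
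\end{proof}

\begin{lemma}[The core bounds the level from below]\label{lem:floor}
With probability tending to one, uniformly for $1\le t\le\bar T$,
\[
\ell_t^+\ge f_*-o(1)\qquad\text{and}\qquad f(\theta_{t-1})\le\ell_t^++o(1).
\]
\end{lemma}

\begin{proof}
Fix $\xi>0$ and put $D_t=\|\theta_t-\bar\theta\|$. Suppose that steps $t$ and $t+1\le\bar T$ are quiet and that $\ell_{t+1}^+\le f_*-\xi$. By \eqref{eq:angle},
\[
(1-\beta_1)\|g_{t+1}\|\le e^{M(f_*-\xi)}\bigl(\|u_t\|+\|u_{t+1}\|\bigr).
\]
Quiet steps are exact, so $\eta\|u_t\|\le D_{t-1}+D_t$, and likewise at $t+1$. Lemma~\ref{lem:wall}(iv) gives $\|g_{t+1}\|\ge ce^{Mf_*}D_t$. Therefore
\[
D_t\le Ce^{-\xi M}\max(D_{t-1},D_t,D_{t+1}).
\]
Iterate this inequality. In the middle of $2j+3$ consecutive quiet steps with $\ell^+\le f_*-\xi$, we obtain $D_t\le C_je^{-j\xi M}$.

Apply \eqref{eq:volume} to this ball, and sum over $t$ and over the last large step before $t$. Such a stretch occurs with probability at most $C_j'e^{C'M}e^{-dj\xi M}$, where $C'$ does not depend on $j$. For a large fixed $j$, this tends to zero.

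Suppose that $\ell^+$ reaches $f_*-2\xi$. By \eqref{eq:level}, it was at most $f_*-\xi$ during the preceding $\xi M/(2r)$ steps. If there is no stretch as above, a fixed fraction of these steps is large. By Lemma~\ref{lem:few}, this also has probability tending to zero. Letting $\xi\to0$ slowly proves the first claim.

The second claim follows from the first when $\|\theta_{t-1}-\theta_*\|\le C/M$. Otherwise it follows from Lemma~\ref{lem:wall}(iii) and \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(b)]
Work on the events of Lemmas~\ref{lem:few} and~\ref{lem:floor}. The claim about quiet steps is immediate.

\emph{The initial rest.} For small $\sigma$, the free path from time $0$ lies in $\Omega\cap\{f\le h_0\}$ for some fixed $h_0<h$. Put $h_1=(h_0+h)/2<0$ and $t_1=\lfloor|h_1|M/r\rfloor$. Up to time $t_1$ all angles are exponentially small. These steps are quiet, they stay in $\Omega$, and $\ell_{t_1}^+=h_1+o(1)$.

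\emph{A criterion for spikes.} Lemma~\ref{lem:floor} and \eqref{eq:level} give
\[
f(\theta_s)\le\ell_t^++2r(t-s)/M+o(1)\qquad(s<t\le\bar T).
\]
Also $L\ge ce^{M\min(f,0)}$ everywhere. Thus, for any fixed $c_0>0$, a time $t\in[t_1,\bar T]$ is a $c$-spike for some $c=c(c_0)>0$ whenever
\begin{equation}\label{eq:criterion}
\min\{f(\theta_t),0\}\ge\ell_t^++c_0-o(1).
\end{equation}
By \eqref{eq:level} and Lemma~\ref{lem:wall}(i), this holds if step $t+1\le\bar T$ raises $\ell^+$ by $c_0$.

\emph{Recurrence.} In an interval of length $PM$ inside $[0,\bar T]$, the quiet steps lower $\ell^+$ by a total of at least $rP/2-o(1)=\frac32|f_*|-o(1)$. But $\ell^+$ stays in $[f_*-o(1),o(1)]$. One of the at most $n_0$ large steps must raise it by at least $|f_*|/(3n_0)$. This gives a spike in the interval.

\emph{The first spike.} It remains to treat $T_\Omega\le PM$. We have $f(\theta_{T_\Omega})\ge h$. If $\ell_{T_\Omega}^+\le(h_1+h)/2$, then \eqref{eq:criterion} holds at $T_\Omega$. Otherwise some large step in $(t_1,T_\Omega]$ raised $\ell^+$ by at least $(h-h_1)/(3n_0)$, which again gives a spike.
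\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\begin{lemma}[Stable descent of the wall]\label{lem:slide}
For each $\Lambda\ge1$ there is $r_0>0$, depending only on $\Lambda$ and the basin, such that the following holds for $\rho<1$ and $r\le r_0$. Let an $\varepsilon$-good step $s<T_\Omega$ be followed by a rest ending at $s_1$, and suppose $\max_kv_{s,k}\le\Lambda\min_kv_{s,k}$. Put $\hat\ell_t=\ell_s^+-r(t-s)/M$, and let $\xi>0$ be small in terms of $\varepsilon$. For large $M$, from time $s_1$ until $f(\theta_t)$ first falls below $f_*+\xi$, all steps are quiet and
\begin{equation}\label{eq:track}
\ell_t^\pm=\hat\ell_t+o(1),\qquad f(\theta_t)=\min\{f(y_\infty),\hat\ell_t\}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
By goodness we may assume $f_*+2\xi\le f(y_\infty)\le h-2\xi$. We argue for as long as $t-s\le PM$ and $f_*+\xi\le f(\theta_t)\le h-\xi$. Formula \eqref{eq:track} will show that the lower bound on $f$ is the first of these conditions to fail.

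\emph{Rescaling.} Write $\operatorname{diag}\sqrt{v_{s_1}}=\varsigma Q$, where the largest entry of $Q$ is one. Its entries are at least $(2\Lambda)^{-1/2}$. Put $x=MQ^{1/2}(\theta-\theta_*)$ and
\[
w_t=x_t-x_{t-1},\quad
\nu_t=\frac{x_t}{\|x_t\|},\quad
p_t=\nabla_x\log L(x_t),\quad
b_t=\frac{\eta(1-\beta_1)M^2L_t}{\varsigma\,e^{-r(t+1-s_1)}} .
\]
Lemma~\ref{lem:wall} provides $G,\mu_1>0$, depending only on $\Lambda$ and the basin, such that
\[
\|p_t\|\le G,\qquad\langle p_t,\nu_t\rangle\ge\mu_1,\qquad
\frac{L(x_t+w)}{L(x_t)}\le1+\langle p_t,w\rangle+G\|w\|^2\quad(\|w\|\le1).
\]
While $w$ and $b$ have stayed bounded, speeds and angles are $O(1/M)$. The steps are then quiet, and $\cos\phi=1-O(M^{-2})$. Over $O(M)$ steps, \eqref{eq:angle} gives $\operatorname{diag}\sqrt{v_t}=\varsigma e^{-r(t-s_1)}Q\,(1+O(1/M))$. Hence
\[
w_{t+1}=\rho w_t-b_tp_t+O(1/M),\qquad
b_{t+1}=e^rb_t\frac{L_{t+1}}{L_t},\qquad
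\nu_{t+1}=\nu_t+O(1/M).
\]

\emph{Lyapunov function.} Set $\lambda=3r/\mu_1$ and
\[
z_t=w_t+\lambda\nu_t,\qquad
V_t=\tfrac12\|z_t\|^2+e^{-r}b_t,\qquad
\bar V=3\lambda^2\max\Bigl\{1,\frac{1-\rho}{r}\Bigr\}.
\]
At time $s_1$, both $w$ and $b$ are exponentially small, so $V_{s_1}\le\bar V$. We prove by induction that $V_t\le2\bar V$. For small $r$ this bound gives $\|z_t\|^2,b_t\le4\bar V=O(r)$ and $\|w_{t+1}\|\le1$.

Drop the index $t$, mark index $t+1$ with a prime, and omit additive $O(1/M)$ errors. We have $z'+bp=\rho z+(1-\rho)\lambda\nu$. Expanding the square on the left and using convexity on the right gives
\[
\tfrac12\|z'\|^2\le\tfrac\rho2\|z\|^2+\tfrac{1-\rho}2\lambda^2-b\langle p,w'\rangle-3rb .
\]
Add the inequality $e^{-r}b'\le b+b\langle p,w'\rangle+Gb\|w'\|^2$, and use $e^{-r}\ge1-r$. This yields
\[
V'-V\le-\tfrac{1-\rho}2\bigl(\|z\|^2-\lambda^2\bigr)-2rb+Gb\|w'\|^2 .
\]
Here $\|w'\|^2\le3(\|z\|^2+\lambda^2+G^2b^2)=3\|z\|^2+O(r^2)$. If $1-\rho\le r$, then $\|z\|^2=O(r^2)$. Otherwise $b=O(r(1-\rho))$. The implied constants depend only on $G$ and $\mu_1$. In both cases $Gb\|w'\|^2\le\frac{1-\rho}4\|z\|^2+rb$ for $r\le r_0$, and so
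\[
V'-V\le-\tfrac{1-\rho}4\bigl(\|z\|^2-2\lambda^2\bigr)-rb .
\]
The right side is always at most $\bar V/6$. If $V\ge\bar V$, then either $\|z\|^2\ge3\lambda^2$ or $rb\ge\frac32(1-\rho)\lambda^2$, and the right side is at most $-(1-\rho)\lambda^2/4$. Both bounds leave room for the $O(1/M)$ errors, so the induction closes.

\emph{Tracking.} The formula for $v_t$ proves the first part of \eqref{eq:track}. Boundedness of $b_t$ gives $f(\theta_t)\le\hat\ell_t+o(1)$. Fix $\xi'>0$. On any stretch where $f(\theta_t)\le\hat\ell_t-\xi'$, the angles are exponentially small and the initial speed is $O(1/M)$. The total displacement on the stretch is therefore $O(1/M)$. Thus the iterate stays at $y_\infty+o(1)$ until $\hat\ell_t$ reaches $f(y_\infty)+\xi'+o(1)$. Afterwards $f(\theta_t)\ge\hat\ell_t-\xi'-o(1)$, because $\hat\ell_t$ is decreasing. Since $\xi'$ is arbitrary, \eqref{eq:track} follows.
\end{proof}

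\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Work on the events of Lemmas~\ref{lem:few} and~\ref{lem:floor}. Take $\xi\le\mu\varepsilon/8$, small also in terms of $\zeta$ and $\eta\tau$. Call a kick \emph{full} if $f$ at its kick point exceeds the current $\ell^+$ by an amount bounded away from zero. By Lemma~\ref{lem:wall}(ii), a full kick at the point $x$ gives
\[
u^\circ=\kappa\sign\nabla f(x)+o(1),\qquad v^\circ=(1-\beta_2)\nabla L(x)^2(1+o(1)).
\]
At most $J_0$ perturbations follow before the next kick, rest or exit. We take $\sigma$ so small that $e^{2\sigma J_0}\le2$. The ratios $v_k/v_{k'}$ then stay below a constant $\Lambda\ge2$ that depends only on the basin. This $\Lambda$ determines $r_0$. Until the next kick or exit, or the end of the rest, the $j$th iterate after $x$ is
\begin{equation}\label{eq:flight}
x-R(1-\rho^j)\sign\nabla f(x)+O(\sigma).
\end{equation}
The implied constant does not depend on $\varepsilon$.

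We use induction over cycles. Step $0$ is followed by a rest, with $\ell_0^+=o(1)$ and ratios at most $\Lambda$.

\emph{The quiet interval.} Apply Lemma~\ref{lem:slide} to the current rest. When $f$ reaches $f_*+\xi$, the levels equal $f_*+\xi+o(1)$. Each further quiet step $t'$ lowers them by at least $r/(2M)$. By Lemma~\ref{lem:floor}, it also satisfies
\begin{equation}\label{eq:bottom}
f(\theta_{t'-1})\le f_*+2\xi,\qquad f(\theta_{t'})\le f_*+2\xi+C\eta\tau .
\end{equation}
We take $\tau$ and $\xi$ so small that $2\xi+C\eta\tau\le\min\{\mu\eta\kappa/8,(h-f_*)/2\}$. No exit can then occur during these steps. By the lower bound on $\ell^+$, a large step $t$ occurs within $3\xi M/r$ steps.

Assign time $t-1$ to the new burst. Assign a bounded number of the first steps of the rest to the preceding burst, so that the quiet interval starts within $\xi$ of $y_\infty$. Equations \eqref{eq:track} and \eqref{eq:bottom} prove (i), provided that the initial level is $M^{-1}\log L^{\rm pk}+o(1)$. This holds for the first interval and is checked below for the others.

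\emph{The start of the burst.} We have $\ell_{t-1}^+\le f_*+\mu\varepsilon/4$. If $\theta_t\notin\Omega$, then \eqref{eq:level} and \eqref{eq:bottom} show that \eqref{eq:criterion} holds at $t$. Suppose instead that $\theta_t\in\Omega$. Goodness and (B1) give $f(\theta_t)\ge f_*+\mu\varepsilon$. We claim that step $t+1$ is a full kick.

This is clear if $\ell_t^+\le f_*+\mu\varepsilon/2$. Otherwise step $t$ raised some level by at least $\mu\varepsilon/4$. In that coordinate $|u_t^\circ|=\kappa+o(1)$, so $\|\theta_t-\theta_{t-1}\|\ge\eta\kappa/2$. By (B1) and \eqref{eq:bottom}, $\|\theta_{t-1}-\theta_*\|\le\eta\kappa/8$. Hence
\[
f(\theta_t)\ge f_*+\tfrac38\mu\eta\kappa,\qquad
\ell_t^+\le f_*+\tfrac18\mu\eta\kappa+o(1),
\]
which proves the claim. Criterion \eqref{eq:criterion} now holds at $t$, so the burst contains a spike. Adding the lengths of steps $t-1$ and $t$ also gives
\begin{equation}\label{eq:first}
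\|\theta_t-\theta_*\|_\infty\le\eta(\kappa+3\tau).
\end{equation}

\emph{The end of the burst.} After a full kick all levels agree up to $O(1/M)$, so every later kick in the burst is full. There are at most $n_0$ large steps, with gaps at most $J(\varepsilon)$. The burst therefore ends in bounded time, with an exit or a rest.

In the case of a rest, let $x$ be the last kick point. The ratios $v_k/v_{k'}$ are at most $\Lambda$, and the level is $f(x)+o(1)$. By Lemma~\ref{lem:floor}, this equals $M^{-1}\log L^{\rm pk}+o(1)$, which completes the induction. By \eqref{eq:flight},
\begin{equation}\label{eq:width}
\Omega\cap\{f\le f(x)\}\ \text{ contains }x\text{ and }y_\infty,\qquad\|x-y_\infty\|_\infty\ge R-O(\sigma).
\end{equation}
Condition (B1) gives $f(x)-f_*\ge\mu R/2-O(\sigma)$, which proves (ii) for small $\sigma$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:height}}

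\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The unperturbed and perturbed runs agree up to the computed point $\theta_t^\circ$ of the first large step $t\ge1$. By the preceding proof, $t=(|f_*|/r+o(1))M$ with probability tending to one. Moreover, $f(\theta_s)\le f_*+r(t-s)/M+o(1)$ for $s\le t-2$, and \eqref{eq:saw} excludes a spike at these times.

Put $\Delta=\min\{h-f_*,\mu\eta\tau/2\}$. Since $\|\theta_t^\circ-\theta_{t-1}\|>\eta\tau$, one of these two points has $f\ge f_*+\Delta$. If $f(\theta_{t-1})\ge f_*+\Delta/2$, then $t-1$ is a $c$-spike. Otherwise $t$ is one. The constant $c$ depends only on $\Delta$ and $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:height}]
We use the description of bursts in Appendix~\ref{app:cycle}. Its failure probability $\alpha$ is arbitrary, and the constants below do not depend on $\alpha$.

(a) By compactness there is $\varepsilon_1>0$ with the following property. If $x\in\Omega\setminus Z$, $|f(x)-h'|\le\varepsilon_1$, $\|x'-x\|_\infty\le\varepsilon_1$ and $a'$ is maximal at $x'$, then
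\[
\langle\nabla f_{a'}(x'),\sign\nabla f(x)\rangle\ge\varepsilon_1 .
\]
Let $R\le\varepsilon_1$. Every point of the flight \eqref{eq:flight} from such an $x$ has $f\le f(x)-\varepsilon_1\eta\kappa+O(\sigma)$. For small $\sigma$, this flight ends in a rest.

One step changes $f$ by at most $CR$, and \eqref{eq:first} puts the first kick point below $f_*+CR$. Take $\eta$ so small that $CR<\min\{\varepsilon_1,h'-f_*\}/2$. A kick point below $h'-\varepsilon_1$ is followed by iterates below $h'$, up to and including the next kick point. A kick point in $[h'-\varepsilon_1,h']$ is the last of its burst. No burst can therefore reach $h$.

(b) By \eqref{eq:width}, the burst cannot end in a rest when $\sigma$ is small. For $h=0$, some margin at the exit point is nonpositive, so $L\ge(\log2)/N$.

(c) For a kick point $x$, let $W$ be the length of $\{f\le f(x)\}$. Since $\eta\kappa=(1-\rho)R$, equation \eqref{eq:first} gives $W\le(1+A)\eta(\kappa+3\tau)<R$ at the start of the burst, for small $\tau$.

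Suppose that the flight from $x$ first passes the far end of this interval at its $j$th point. By \eqref{eq:flight}, we have $W\le R+O(\sigma)$ and $R(1-\rho^{j-1})\le W+O(\sigma)$. The identity
\[
R(1-\rho^j)=\rho R(1-\rho^{j-1})+(1-\rho)R
\]
bounds the overshoot by $(1-\rho)(R-W)+O(\sigma)$. The sublevel set through the new point thus has length
\[
W'\le W+(1+A)(1-\rho)(R-W)+O(\sigma)\le\max(W,R)+O(\sigma)\le R+O(\sigma).
\]
The error does not accumulate, because the bound on $W$ was derived afresh from the existence of an overshoot. Since $R<|\Omega|$, there is no exit. At the last kick, \eqref{eq:width} gives $W\ge R-O(\sigma)$. The level is a Lipschitz function of the length, so $f(x)=f_*+H+O(\sigma)$.
\end{proof}

\end{document}
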